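# A Short Proof of Global Convergence for a Curvilinear Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartholomew-Biggs, Beddiaf and Christianson minimize a non-convex function $f$ by searching along the curve $(H+\mu I)p=-g$, with an eigenvector search to escape from saddle points. We give a short proof of their convergence theorems, in which a single Taylor estimate serves both searches.

If $f$ is continuous and bounded below, with bounded Hessian on the initial sublevel set, the curvilinear search drives the gradient to zero. If also that set is bounded and the Hessian is continuous on it, the combined method terminates or accumulates at a second order stationary point. The whole sequence converges if the Hessian there is positive definite.

'Our life is frittered away by detail.'

*Walden*
Henry David Thoreau

**Keywords:** Non-convex optimization; Regularized Newton methods; Global convergence.

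## 1 Introduction and Context

This paper concerns the minimization of a continuous function $f$ of $n$ variables, with gradient $g$ and Hessian $H$, by steps $p$ which satisfy

$$(H+\mu I)p=-g. \tag{1}$$

Such steps have a long history in non-convex problems; see Goldfeld, Quandt and Trotter [4]. Bartholomew-Biggs, Beddiaf and Christianson [1] choose $\mu$ afresh at each iterate, by a search which controls the condition number of $H+\mu I$. Near a saddle point they search along an eigenvector instead. Our purpose is to give a simpler proof of their main results, Theorems 5.3 and 5.4.

The only earlier proof of these theorems known to us is the one in [1]. Most of it goes into showing that the step (1) reduces $f$ by at least a fixed multiple of $\|g\|^2$. This takes seven lemmas. They interpret $p$ as a trust-region step, compare it with the best steepest descent step, and divide into cases according to the sign of $g^THg$, the length of $p$, the condition number, and the outcome of the last two trials.

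We need none of these comparisons or cases. Instead we show that a step passes the descent test whenever the variation of the Hessian along it is at most a fixed fraction of $\mu$. For the curvilinear search this bounds the accepted $\mu$ from above. For the eigenvector search, with $-\mu$ equal to the least eigenvalue, it bounds the accepted steplength from below. Both descent estimates follow at once.

The ingredients have close precedents in the analysis of other algorithms. Higham [5] proves global convergence for a method driven directly by $\mu$. The strategy of obtaining descent from an upper bound on the regularization parameter is used by Ueda and Yamashita [9], whose work is the closest to our Section 4. The identity behind our Lemma 2.2 is standard, and appears for example in Kanzow and Steck [6, equation (8)]; see also [3, equation (17)]. Our treatment of the eigenvector search follows the usual backtracking pattern, as in Royer and Wright [8]. What we contribute is the reduction of both searches in [1] to one lemma, under no more than the hypotheses made there.

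Three remarks will clarify how our statements relate to the originals.

(1) In [1] the Hessian is bounded on the convex hull of the initial sublevel set, and for the second order results it is also Lipschitz there. We use only the sublevel set itself, and uniform continuity in place of the Lipschitz condition.

(2) A rejected trial point may lie outside even the convex hull, where nothing is assumed about $H$. This possibility is not discussed in [1]. We deal with it by following the step only as far as it stays in the sublevel set, a familiar device for descent methods (compare [7, Chapter 14]).

(3) Convergence of the whole sequence to a nondegenerate minimum is stated in [1] without a separate proof. We supply one, along the lines of the capture theorem in Bertsekas [2, Section 1.2].

Section 2 fixes notation and evaluates the quadratic model. Section 3 contains the key lemma, which Section 4 applies to the curvilinear search. Section 5 applies it to the eigenvector search and proves the theorems, and Section 6 records two consequences. No result from the cited papers is assumed. The two algorithms and two theorems keep the numbers they have in [1].

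### Useful Constants

The recurring symbols are introduced in the following places.

| Symbol | Where defined |
|---|---|
| $\beta,\eta_1,\eta_2,\kappa_0,\kappa_{max}$ | before Definition 2.1 |
| $B,M,\lambda,\Lambda,\Delta f,\Delta q$ | start of Section 2 |
| $C,K$ | Lemma 4.2 |
| $\delta$ | Lemma 5.2 |
| $\kappa,\sigma$ | Definition 2.1 |

## 2 Preliminaries

Fix a starting point $x_0$, and let $B=\{y:f(y)\le f(x_0)\}$ be its *basin of descent*. We use the Euclidean norm and the corresponding operator norm.

Our *standing assumptions* are that $f:R^n\to R$ is continuous and bounded below, that it is twice differentiable at each point of $B$, and that $\|H(y)\|\le M$ on $B$ for some $M>0$. By continuity $B$ is closed, and every $y$ with $f(y)<f(x_0)$ is interior to $B$.

At the current point $x\in B$ we write $g,H$ for $g(x),H(x)$, and $\lambda,\Lambda$ for the least and greatest eigenvalues of $H$. A subscript $k$ denotes evaluation at the iterate $x_k$. For a step $p$ put

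$$q(p)=g\cdot p+\tfrac12p^THp,\qquad \Delta q=-q(p),\qquad \Delta f=f(x)-f(x+p).$$

The algorithms have fixed parameters $0<\beta<1$, $\;0<\eta_2<\eta_1<1$ and $1<\kappa_0<\kappa_{max}$.

**Definition 2.1** *For $\mu>-\lambda$, let $p$ solve (1), and let*

$$\sigma=\lambda+\mu,\qquad \kappa=\frac{\Lambda+\mu}{\sigma}=1+\frac{\Lambda-\lambda}{\sigma}$$

*be the least eigenvalue and the condition number of $H+\mu I$. Call $\mu$* big enough *if $\kappa\le\kappa_{max}$ and $\Delta f\ge\eta_2\Delta q$.*

The conditioning test is worded strictly in Definition 2.3 of [1], but the algorithm there admits $\kappa=\kappa_{max}$. We follow the algorithm.

**Lemma 2.2** *Suppose that $g\ne0$, $\mu\ge0$ and $\mu>-\lambda$, and let $p$ solve (1). Then $g\cdot p<0$ and*

$$2\Delta q\ \ge\ \max\left\{\mu\|p\|^2,\ \ \lambda\|p\|^2,\ \ \frac{\|g\|^2}{\Lambda+\mu}\right\}.$$

*Proof:* With $A=H+\mu I$ we have $-g\cdot p=p^TAp=g^TA^{-1}g>0$, so

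$$2\Delta q=-2g\cdot p-p^THp=p^TAp+\mu\|p\|^2.$$

The bounds follow because the eigenvalues of $A$ lie between $\lambda+\mu$ and $\Lambda+\mu$.
*qed.*

The last of these bounds sets our plan. To obtain $\Delta f\ge K\|g\|^2$, we need only show that the accepted value of $\mu$ is big enough and is bounded above by a global constant.

## 3 Bounding $\Delta f$ below by $\eta_2\Delta q$

The step in the following lemma need not satisfy (1), and we do not assume that $x+p$ lies in $B$.

**Lemma 3.1** *Let $p\neq0$ and $\mu>0$ satisfy $g\cdot p\le0$ and $2\Delta q\ge\mu\|p\|^2$. Suppose that*

$$\|H(y)-H\|\le(1-\eta_2)\mu\qquad\text{for all } y\in B \text{ with } \|y-x\|\le\|p\|.$$

*Then $\Delta f\ge\eta_2\Delta q$.*

*Proof:* Since $g\cdot p\le0$, for $0\le t\le1$ we have

$$q(tp)\le t^2q(p)\le-\tfrac12\mu\|tp\|^2. \tag{2}$$

Let $T$ be the largest number in $[0,1]$ for which the segment from $x$ to $x+Tp$ lies in the closed set $B$. Then $T>0$, because $f(x+tp)-f(x)=q(tp)+o(t^2)$ is negative for small $t>0$ by (2).

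Put $s=Tp$. By Taylor's theorem, for some $y$ on that segment,

$$f(x+s)-f(x)=q(s)+\tfrac12s^T(H(y)-H)s\ \le\ q(s)+\tfrac12(1-\eta_2)\mu\|s\|^2\ \le\ \eta_2q(s)<0,$$

where we have used (2) again. Hence $x+s$ is interior to $B$, which forces $T=1$. So $s=p$, and the last display is the required inequality.
*qed.*

## 4 Choosing $\mu$

We state the curvilinear search of [1] in terms of $\sigma$. It is applied when $g\ne0$. Each assignment to $\sigma$ also updates $\mu=\sigma-\lambda$, and with it $\kappa,p,\Delta q$ and $\Delta f$.

**Algorithm 4.1** *Choosing $\mu$.*

```
if λ > 0
    set σ := max{λ, (Λ − λ)/(κ_max − 1)}
else if Λ > λ
    set σ := (Λ − λ)/(κ_0 − 1)
else
    set σ := 1
endif
while λ ≤ 0 and κ ≤ κ_max and Δf > η1 Δq
    set σ := βσ
endwhile
while μ is not big enough
    set σ := σ/β
endwhile
accept p
```

The listing in [1] is arranged in two branches, but accepts exactly the same step. When $\lambda\le0$ and the initial $\mu$ is big enough, it runs our first loop and then goes back one trial if the last value is not big enough. Otherwise it runs only our second loop. The two arrangements agree because $\Delta q>0$, so that any value which passes the test of the first loop is big enough.

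**Lemma 4.2** *Under the standing assumptions, if $g\ne0$ then Algorithm 4.1 stops, and its step satisfies $\Delta f\ge\eta_2\Delta q\ge K\|g\|^2$, where*

$$K=\frac{\eta_2}{4M+2C/\beta},\qquad C=\max\left\{1,\ \frac{2M}{\kappa_0-1},\ \frac{3M}{1-\eta_2}\right\}.$$

*Proof:* Every trial has $\sigma>0$ and $\sigma\ge\lambda$, so Lemma 2.2 applies throughout. If the first loop ran for ever we would have $\Lambda+\mu\le\kappa_{max}\sigma\to0$, and so $\Delta f>\eta_1\Delta q\to\infty$. This is impossible because $f$ is bounded below.

Any trial with $\sigma\ge C$ is big enough. Indeed $\kappa\le1+2M/C\le\kappa_0$, while

$$(1-\eta_2)\mu\ \ge\ (1-\eta_2)(C-M)\ \ge\ 2M\ \ge\ \|H(y)-H\|\qquad\text{for all }y\in B,$$

so Lemma 3.1 gives $\Delta f\ge\eta_2\Delta q$.

The initial $\sigma$ is at most $C$, and the first loop can only reduce it. The second loop therefore stops with $\sigma\le C/\beta$. The accepted $\mu$ is big enough and has $\Lambda+\mu\le2M+C/\beta$, so Lemma 2.2 gives the result.
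*qed.*

## 5 Avoiding Saddle Points

When $\lambda<0$, let $e$ be a unit eigenvector of $H$ for $\lambda$, with its sign chosen so that $g\cdot e\le0$. The second search of [1] tries steps $p=re$. We write it with a single variable $r$.

**Algorithm 5.1** *Choosing $r$.*

```
set r := 1
while Δf > η1 Δq
    set r := r/β
endwhile
set r := max{1, βr}
while Δf < η2 Δq
    set r := βr
endwhile
accept p
```

**Lemma 5.2** *Under the standing assumptions, let $\lambda<0$ and $0<\delta\le1$. Suppose that $\|H(y)-H\|\le(1-\eta_2)|\lambda|$ for all $y\in B$ with $\|y-x\|\le\delta$. Then Algorithm 5.1 stops, and its step satisfies*

$$\Delta f\ge\tfrac12\eta_2\beta^2\delta^2|\lambda|.$$

*Proof:* Every trial has $2\Delta q\ge|\lambda|r^2$, so the first loop stops because $f$ is bounded below. The second loop starts with $r\ge1$. By Lemma 3.1 with $\mu=|\lambda|$, it rejects no $r\le\delta$. Hence it stops with $r\ge\beta\delta$ and $\Delta f\ge\eta_2\Delta q\ge\frac12\eta_2|\lambda|r^2$.
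*qed.*

We can now prove the two convergence theorems.

**Theorem 5.3** *Let $f$ satisfy the standing assumptions, and let $\varepsilon>0$.*

*(i) Generate $x_k$ by Algorithm 4.1, stopping if $g_k=0$. Then only finitely many $k$ have $\|g_k\|\ge\varepsilon$.*

*(ii) Suppose also that $H$ is uniformly continuous (for example Lipschitz) on $B$. Use Algorithm 4.1 when $\|g_k\|\ge\varepsilon$, and Algorithm 5.1 when $\|g_k\|<\varepsilon$ and $\lambda_k\le-\varepsilon$. At any other iterate, either stop or take any step which does not increase $f$. Then only finitely many $k$ have $\|g_k\|\ge\varepsilon$ or $\lambda_k\le-\varepsilon$. In particular, some iterate has $\|g_k\|<\varepsilon$ and $H_k+\varepsilon I$ positive definite.*

*Proof:* By Lemma 4.2, each step from a point of $B$ with $\|g\|\ge\varepsilon$ reduces $f$ by at least $K\varepsilon^2$.

In case (ii), choose $\delta\in(0,1]$ so that $\|H(y)-H(z)\|\le(1-\eta_2)\varepsilon$ whenever $y,z\in B$ and $\|y-z\|\le\delta$. By Lemma 5.2, each step from a point of $B$ with $\|g\|<\varepsilon$ and $\lambda\le-\varepsilon$ reduces $f$ by at least $\frac12\eta_2\beta^2\delta^2\varepsilon$.

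No step increases $f$, so the iterates stay in $B$. As $f$ is bounded below, there are only finitely many steps of either kind.
*qed.*

The statement in [1] calls on Algorithm 5.1 whenever $\|g_k\|<\varepsilon$. That algorithm presupposes $\lambda_k<0$, there as here, since otherwise it need not stop (take $f(x)=-\cos10x$ at $x=0$, with $\eta_1=0.9$). For $-\varepsilon<\lambda_k<0$ it reduces $f$, by Lemma 5.2, so part (ii) includes the rule of [1].

**Theorem 5.4** *Let $f$ be continuous, let $B$ be bounded, and let $f$ be twice differentiable at each point of $B$ with $H$ continuous on $B$. Starting from any $\varepsilon>0$, proceed at $x_k$ as follows:*

- *when $\|g_k\|\ge\varepsilon$, take the step of Algorithm 4.1;*
- *when $\|g_k\|<\varepsilon$ and $\lambda_k\le-\varepsilon$, take the step of Algorithm 5.1;*
- *otherwise halve $\varepsilon$ and repeat the tests at $x_k$.*

*Then there is a point $x_*$, with $g(x_*)=0$ and $H(x_*)$ positive semidefinite, such that the sequence either terminates at $x_*$ or has a subsequence converging to $x_*$. If $H(x_*)$ is positive definite, then $x_*$ is a strict local minimum, and the whole sequence, if infinite, converges to it.*

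*Proof:* Since $B$ is compact, the standing assumptions hold and $H$ is uniformly continuous on $B$. The tolerance is halved infinitely often, for if it had a final value then Theorem 5.3(ii) would produce an iterate calling for another halving.

List the iterates at which the successive halvings occur, and let $x_*\in B$ be a limit point of this list. Each entry has $\|g\|<\varepsilon$ and $\lambda>-\varepsilon$ for the current $\varepsilon$, so by continuity $g(x_*)=0$ and $H(x_*)$ is positive semidefinite. If the sequence $x_k$ is finite then $x_*$ is its last term, and otherwise $x_*$ is the limit of a subsequence.

Now let $H(x_*)$ be positive definite, so that $x_*$ is a strict local minimum by Taylor's theorem, and let the sequence be infinite. Then $f(x_k)$ decreases strictly to $f_*=f(x_*)$, and so $x_*$ is interior to $B$. Hence there is an $m>0$ such that, for every sufficiently small $\rho>0$, the closed ball of radius $2\rho$ about $x_*$ lies in $B$ and all Hessian eigenvalues on it are at least $m$. On this ball

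$$f(y)-f_*\ge\tfrac12m\|y-x_*\|^2. \tag{3}$$

Fix such a $\rho$, and use the subsequence to find $k$ with

$$\|x_k-x_*\|\le\rho,\qquad f(x_k)-f_*\le\tfrac12\eta_2m\rho^2. \tag{4}$$

As $\lambda_k\ge m>0$, the next step $p$ comes from Algorithm 4.1, and Lemmas 2.2 and 4.2 give

$$\tfrac12\eta_2m\|p\|^2\le\eta_2\Delta q\le\Delta f\le f(x_k)-f_*.$$

Thus $\|p\|\le\rho$, and $x_{k+1}$ lies in the ball. The second inequality of (4) holds at $x_{k+1}$ because $f$ has decreased, and the first then follows from (3). By induction all later iterates lie within $\rho$ of $x_*$. Since $\rho$ can be arbitrarily small, $x_k\to x_*$.
*qed.*

## 6 Further Developments

The shorter argument retains the orders of descent found in [1]. By Lemma 4.2, at most $(f(x_0)-\inf f)/(K\varepsilon^2)$ iterates in Theorem 5.3 have $\|g_k\|\ge\varepsilon$. If $H$ is Lipschitz on $B$, choose a Lipschitz constant $L\ge M$ and put $\delta=(1-\eta_2)|\lambda|/L$ in Lemma 5.2. This gives

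$$\Delta f\ge\frac{\eta_2\beta^2(1-\eta_2)^2}{2L^2}\,|\lambda|^3.$$

In that case the point promised by Theorem 5.3(ii) is reached after $O(\varepsilon^{-2})$ curvilinear steps and $O(\varepsilon^{-3})$ eigenvector steps.

The proof also explains the tolerance of the curvilinear search for rough eigenvalues, which is observed in [1]. Suppose that Algorithm 4.1, including the formulas $\mu=\sigma-\lambda$ and $\kappa=1+(\Lambda-\lambda)/\sigma$, is run with uniformly bounded estimates satisfying $\tilde\lambda\le\lambda$ and $\tilde\lambda<\tilde\Lambda$. Enlarge $M$ to bound their absolute values. Every trial still has $\mu\ge0$ and $\mu>-\lambda$. The first loop stops because the estimated $\kappa$ tends to infinity as $\sigma\to0$, and the rest of the proof of Lemma 4.2 is unchanged. Theorem 5.3(i) therefore holds for such estimates, whatever their relative accuracy.
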